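# Statistical Inference for Temporal Difference Learning with Nearly Linear Sample Size: Confidence Regions of Every Convex Shape

Claude

*Autonomous unpublished manuscript*

**Abstract.** Confidence regions for Temporal Difference (TD) learning with $d$ linear features are usually justified by a Berry–Esseen bound over convex sets. We show that such a bound requires order $d^2$ samples, whereas valid regions require only $d$, up to logarithmic factors. We treat independent transitions and also a single mixing trajectory, on which TD is run with a lag. For well-conditioned problems with $T$ samples we prove three results. (i) The standardized error of the averaged iterate can be coupled with a Gaussian vector so that, outside a rare event, their difference is sub-Gaussian with constant $\tilde O(\sqrt{d/T})$. (ii) An online estimator recovers the covariance with the same relative accuracy. (iii) For every convex shape fixed in advance, the plug-in region dilated by $1+\tilde O(\sqrt{d/T})$ has at least the nominal coverage, and its radius matches the exact error quantile up to such a factor. The rate $\sqrt{d/T}$ is optimal for the coupling and for estimating the radius.

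## 1 Introduction

A confidence region based on a central limit theorem inherits its guarantee from a distance between distributions. For regions of general convex shape, the customary choice is the largest discrepancy in probability over convex sets. In high dimensions this is a demanding criterion, because the probability of a set can move from nearly zero to nearly one under a dilation too small to matter in practice. We show that, for policy evaluation, allowing such a dilation reduces the required sample size from quadratic to nearly linear in the dimension.

Averaged stochastic approximation is asymptotically normal (Polyak and Juditsky, 1992), and recent work has quantified this for TD learning. With independent samples, Samsonov et al. (2024) obtained the rate $T^{-1/4}$ in convex distance. Wu et al. (2024) improved it to $T^{-1/3}$ and proposed calibrating convex sets with an online covariance estimate. Butyrin et al. (2026) reached $T^{-1/2}$ in fixed dimension, and Cai, Yang and Zhang (2026) made the dependence on $d$ explicit. For Markov data, Wu, Wei and Rinaldo (2026) obtained $T^{-1/4}\log T$; see also Cai, Qin and Zhang (2026) and Zhang and Xie (2026).

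Estimation needs a sample size only nearly linear in $d$ (Li et al., 2023). We show that the same holds for inference with regions of any convex shape. Our contributions are as follows.

1. *A Gaussian coupling.* The TD error is Gaussian up to a remainder that is small in every norm, at the optimal rate $\tilde O(\sqrt{d/T})$.
2. *Berry–Esseen bounds.* We obtain $\tilde O(\sqrt{d/T})$ over hyper-rectangles, answering a question of Wu et al. (2024), and $\tilde O(d/\sqrt T)$ over convex sets.
3. *Statistical inference.* A slightly dilated plug-in region of any prescribed convex shape has at least the nominal coverage once $T\ge d\,\mathrm{polylog}(d)$.
4. *Tightness.* On a simple instance, no stepsize schedule makes the convex distance small when $T\ll d^2$.

**The sampling model.** The first three contributions cover both independent transitions and a single trajectory. The stated rates refer to the well-conditioned problems defined in Section 2. The theorems display every parameter.

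**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $Z$ for a standard Gaussian vector, and $d_{\mathsf C}$ for the convex distance. Constants $c,C$ and those hidden in $\lesssim$ are absolute, while $\tilde O$ also hides logarithms. For a random vector $R$,
$$\|R\|_{\mathsf{sg}}=\sup_{\|u\|=1}\inf\{a>0:\mathbb E\exp(\langle u,R\rangle^2/a^2)\le2\}.$$
This is a norm. It does not increase under conditional expectation or multiplication by an indicator.

## 2 Background

**Transitions.** A fixed policy generates a stationary sequence $X_t=(s_t,r_t,s_t')$ with bounded rewards, in which $s_t$ and $s_t'$ have the same law. Let $\beta(j)$ be the total variation distance between the law of $(X_{\le0},X_{\ge j})$ and the product of its two marginals. Independent sampling has $\beta(1)=0$. A geometrically mixing trajectory, where $s_t'=s_{t+1}$, has $\beta(j)\le2e^{-j/t_{\rm mix}}$ for some $t_{\rm mix}\ge1$.

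**Linear approximation.** Let $\gamma\in[0,1)$ be the discount factor and $H=1/(1-\gamma)$. The features $\phi(s)\in\mathbb R^d$ satisfy $\|\phi(s)\|\le1$. Put
$$\phi_t=\phi(s_t),\quad \phi_t'=\phi(s_t'),\quad \psi_t=\phi_t-\gamma\phi_t',\quad A_t=\phi_t\psi_t^\top,\quad A=\mathbb EA_t.$$
We assume $\Sigma=\mathbb E\phi_t\phi_t^\top\succeq\lambda_0I$ with $\lambda_0>0$. Necessarily $\lambda_0\le1/d$. The target is the projected Bellman solution $\theta^\star=A^{-1}\mathbb E[r_t\phi_t]$. Define
$$e_t=r_t-\psi_t^\top\theta^\star,\qquad \Gamma_l=\mathbb E[e_0e_l\phi_0\phi_l^\top],\qquad \Gamma=\sum_{l\in\mathbb Z}\Gamma_l,\qquad \Lambda^\star=A^{-1}\Gamma A^{-\top}.$$
We assume that $\Gamma$ is nonsingular, and fix $B\ge\sigma>0$ with
$$|e_t|\le B,\qquad \Gamma\succeq\sigma^2\Sigma,\qquad \kappa:=B/\sigma .$$
A problem is *well conditioned* if $\kappa$, $H$, $t_{\rm mix}$ and $1/(d\lambda_0)$ are bounded.

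**TD learning with averaging.** Fix a stepsize $\eta>0$, an odd lag $k=2w+1$ and a burn-in $m$, and let $T=kn$. Starting from $\theta_t=\theta_0$ for $t\le0$, compute
$$g_t=(r_t-\psi_t^\top\theta_{t-k})\phi_t,\qquad \theta_t=\theta_{t-k}+\eta g_t,\qquad \bar\theta_T=\frac1{T-km}\sum_{t=km+1}^T\theta_t. \tag{1}$$
For independent samples we take $k=1$, which is ordinary tail-averaged TD. In general, (1) deals the transitions in turn to $k$ learners, as in the parallel SGD of Nagaraj et al. (2020). The lag avoids the bias of order $\eta$ that Markov data cause (Huo et al., 2022). Every transition is used, at cost $O(d)$. We write $\bar\Delta_T=\bar\theta_T-\theta^\star$.

## 3 Results

For a failure probability $\xi\in(0,1)$, let
$$L=\log\frac{T(3+\|\theta_0-\theta^\star\|/B)}{\xi},\qquad \rho=\kappa^3k^{3/2}\Big(\eta HL+\frac mn\Big),\qquad \epsilon_T=\rho\log\frac{\kappa k}\rho .$$
Our upper bounds assume, for a sufficiently large absolute constant $C_0$, that
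$$\sum_{j>w}\beta(j)\le e^{-C_0L},\qquad m\ge\frac{C_0HL}{\eta\lambda_0},\qquad \rho\le\frac1{C_0}. \tag{2}$$

### 3.1 High-dimensional Gaussian approximation

**Theorem 3.1.** *Under (2), an extension of the probability space carries a standard Gaussian vector $Z$ and an event $\mathcal E$ with $\mathbb P(\mathcal E)\ge1-\xi$ such that*
$$\big\|\big(\sqrt T\,\Lambda^{\star-1/2}\bar\Delta_T-Z\big)\mathbf 1_{\mathcal E}\big\|_{\mathsf{sg}}\le C\epsilon_T. \tag{3}$$

**On the rate.** Taking $\eta=(\lambda_0n)^{-1/2}$ and the smallest admissible $m$ gives
$$\rho\asymp\frac{\kappa^3k^2L}{(1-\gamma)\sqrt{\lambda_0T}}.$$
Here $k=1$ for independent samples, and $k\asymp t_{\rm mix}L$ suffices on a trajectory. Thus $\epsilon_T=\tilde O(\sqrt{d/T})$ for well-conditioned problems.

**Corollary 3.2.** *Assume (2) with $\xi=1/T$.*

*(i) If $K$ is an intersection of $J$ half-spaces, then*
$$|\mathbb P(\sqrt T\bar\Delta_T\in K)-\mathbb P(\Lambda^{\star1/2}Z\in K)|\lesssim\epsilon_T\log(JT).$$

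*(ii)* $d_{\mathsf C}(\sqrt T\bar\Delta_T,\mathcal N(0,\Lambda^\star))\lesssim\sqrt d\,\epsilon_TL^{3/2}$.

Hyper-rectangles have $J=2d$. For a given effective sample size $\lambda_0T$, the dimension therefore enters their bound only through logarithms.

**Comparison with earlier bounds.** When $\lambda_0\asymp1/d$, the two leading terms in the bound of Wu et al. (2024) are at best of order $d^{3/2}T^{-1/3}$, so they need $T\gg d^{9/2}$. Corollary 3.2(ii) needs $T\gg d^2$ up to logarithms, and Theorem 3.5 shows that this is optimal. In particular, no result in convex distance can reach the range covered by Theorem 3.1. Agrawalla et al. (2025) reach $T\gtrsim d^{1+\delta}$ for one linear functional of the last iterate of least-squares SGD. Chernozhukov et al. (2026) give sharp bounds over rectangles for independent sums.

**Origins of the proof.** We transport the law of the error to the Gaussian along the Ornstein–Uhlenbeck flow, following Otto and Villani (2000) and Ledoux et al. (2015). Bonis (2020) and Fang and Koike (2023) used this flow for discrete statistics in Euclidean Wasserstein distances. We bound its velocity in the sub-Gaussian norm, starting from a Stein coupling in the sense of Chen and Röllin (2010).

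This is applied to the whole nonlinear statistic, with no linearization. It requires operator-norm control of the joint influence of all transitions, which is the main work (Proposition B.1). The pathwise energy inequality used there is in the spirit of Schapire and Warmuth (1996).

### 3.2 Online estimation of the covariance

Let
$$\bar A_T=\frac1T\sum_{t\le T}A_t,\qquad \hat\Gamma_T=\frac1{T-km}\sum_{\substack{km<i,j\le T\\|i-j|\le w}}g_ig_j^\top,\qquad \hat\Lambda_T=\bar A_T^{-1}\hat\Gamma_T\bar A_T^{-\top}.$$
If this is undefined or not positive definite, set $\hat\Lambda_T=I$. With a running window sum, the computation takes time $O(Td^2+d^3)$ and space $O(d^2+kd)$. For $k=1$ it is the plug-in estimator of Chen et al. (2020) with a burn-in.

**Theorem 3.3.** *Under (2), with probability at least $1-\xi$,*
$$(1-C\rho)\Lambda^\star\preceq\hat\Lambda_T\preceq(1+C\rho)\Lambda^\star .$$

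Wu et al. (2024) compare the estimated and true Gaussian laws in total variation, which calls for accuracy in Frobenius norm. We need only this spectral bound.

### 3.3 Statistical inference

A *shape* is a closed convex set $K\ne\mathbb R^d$ with the origin in its interior. It need not be symmetric or bounded. Let $\|x\|_K=\inf\{a>0:x\in aK\}$, and let $q_K(\Lambda)$ be the $(1-\delta)$-quantile of $\|\Lambda^{1/2}Z\|_K$. The plug-in region dilated by $a$ is
$$\mathcal C_K(a)=\bar\theta_T+a\,q_K(\hat\Lambda_T)\,K/\sqrt T .$$

**Theorem 3.4.** *Let $\delta\in(0,1/4]$, assume (2) with $\xi=\delta/T$, and let $C\epsilon_T\sqrt L\le\tau\le1/2$. For every shape $K$,*
$$\mathbb P\big(\theta^\star\in\mathcal C_K(1-\tau)\big)\le1-\delta\le\mathbb P\big(\theta^\star\in\mathcal C_K(1+\tau)\big).$$
*With probability at least $1-\delta/T$, simultaneously for all $K$, the radius $q_K(\hat\Lambda_T)$ is within a factor $1\pm\tau$ of both $q_K(\Lambda^\star)$ and the exact $(1-\delta)$-quantile of $\sqrt T\|\theta^\star-\bar\theta_T\|_K$.*

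*If $K$ is an intersection of $J$ half-spaces, the coverage of $\mathcal C_K(1)$ is within $C\epsilon_T\sqrt L\log(JT)$ of $1-\delta$.*

The main coverage inequality has no remainder term. A user fixes $\tau$, and on well-conditioned problems the region is valid once $T$ exceeds $d/\tau^2$ times logarithmic factors.

The theorem also covers an estimated shape $\hat K$ satisfying $(1-C\rho)K\subseteq\hat K\subseteq(1+C\rho)K$ on the event of Theorem 3.3, since gauges and quantiles then change by a factor $1+O(\rho)$. Examples are the Wald ellipsoid and the studentized band for the approximate value function,
$$\hat K=\{x:|\phi(s)^\top x|\le(\phi(s)^\top\hat\Lambda_T\phi(s))^{1/2}\text{ for all }s\}.$$
The band needs no condition on the size of the state space.

### 3.4 Tightness

Consider $d$ states sampled independently and uniformly, with indicator features, $\gamma=0$ and independent Bernoulli$(1/4)$ rewards. Here $\lambda_0=1/d$, $\kappa=\sqrt3$ and $\Lambda^\star=(3d/16)I$. Let $\bar\theta_T$ be any fixed convex combination of TD iterates started at $\theta^\star$, with any deterministic stepsizes in $[0,1]$.

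**Theorem 3.5.** *For this instance:*

*(i) If $T\le cd^2$, then $d_{\mathsf C}(\sqrt T\bar\Delta_T,\mathcal N(0,\Lambda^\star))\ge c$.*

*(ii) If $T\ge Cd$ and $\xi\le T^{-6}$, the left side of (3) is at least $c\sqrt{d/T}$ for every coupling.*

*(iii) Let $T\ge Cd$ and $K=\{x:|x_1|\le1\}$. There is a second instance, differing in one reward probability, such that no estimator of $q_K(\Lambda^\star)$ has relative error at most $c\sqrt{d/T}$ with probability $3/4$ on both.*

Between $d\,\mathrm{polylog}(d)$ and $d^2$ samples, the central limit theorem over convex sets therefore fails, yet Gaussian calibration gives an asymptotically correct radius for every shape.

## 4 Discussion

For well-conditioned problems, inference of any convex shape needs the same number of samples as estimation, up to logarithms. This holds with independent data and along a trajectory. We do not claim that the powers of $\kappa$, $H$, $t_{\rm mix}$ or the logarithms are optimal. Our stepsize is constant, and the tuning uses $T$, a lower bound on $\lambda_0$ and an upper bound on the mixing time. Removing these requirements is a natural next problem.

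# Supplementary Materials

## A Preliminaries

### A.1 Conventions and algebraic facts

Except in Sections A.3 and B.5, we assume (2). Dividing rewards and parameters by $\sigma$, we take $\sigma=1$, so that $|e_t|\le\kappa$ and $\Gamma\succeq\Sigma$. Set
$$M=\Gamma^{-1/2},\quad G=I-\eta A,\quad \nu=(\lambda_0n)^{-1/2},\quad \rho_1=\kappa^2(\eta HL+m/n),\quad p=100L.$$
Then $M\Sigma M\preceq I$, $\rho=\kappa k^{3/2}\rho_1$, and
$$\kappa^2HL\nu\le\kappa^2\sqrt{\eta HLm/n}\le\rho_1\le1/C_0. \tag{4}$$
In particular $d,\lambda_0^{-1},\kappa,H,\eta^{-1}$ and $\rho_1^{-1}$ are at most $T\le e^L$.

Altogether we discard fewer than $T^{10}$ events, each of probability $O(e^{-p})$. A statement holds *w.h.p.* if it holds outside their union. *Negligible* means $O(e^{-10L})$. Hidden constants do not depend on $C_0$, which is chosen last.

Since $\phi_t$ and $\phi_t'$ have the same law, Cauchy–Schwarz gives $A+A^\top\succeq2\Sigma/H$. Moreover, $\mathbb EA_t^\top A_t$ and $\mathbb EA_tA_t^\top$ are both $\preceq4\Sigma$. As $\eta\le1/(4H)$, it follows that $GG^\top$ and $\mathbb E(I-\eta A_t)^\top(I-\eta A_t)$ are both $\preceq I-\eta\Sigma/H$. Hence
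$$\|\Sigma^{1/2}A^{-1}\Sigma^{1/2}\|\le H,\qquad \eta\sum_{j\ge0}G^j\Sigma (G^j)^\top\preceq HI,\qquad \|G\|\le1,\qquad\|G^m\|\le e^{-p}. \tag{5}$$
For independent samples, $\Pi_{i,t}=(I-\eta A_t)\cdots(I-\eta A_{i+1})$ satisfies $\mathbb E\|\Pi_{i,t}\|^2\le d\,e^{-(t-i)\eta\lambda_0/H}$. By Markov's inequality, w.h.p.
$$\|\Pi_{i,t}\|\le e^{-p}\quad\text{whenever }0\le i\le t-m\text{ and }t\le n. \tag{6}$$
Finally, for any random variable $h$ and $1\le j\le4$,
$$\mathbb E[|h|^j\phi_t\phi_t^\top]\preceq2\|h\|_{L^p}^j\Sigma. \tag{7}$$
Indeed, if $u^\top\Sigma u=1$, then $(u^\top\phi_t)^2$ is a probability density bounded by $1/\lambda_0$. Jensen's inequality gives $\mathbb E[(u^\top\phi_t)^2|h|^j]\le\lambda_0^{-j/p}\|h\|_{L^p}^j$.

### A.2 Concentration inequalities

We use four known results.

- **Burkholder–Rosenthal** (Pinelis, 1994). Real martingale differences $x_t$ satisfy
$$\Big\|\sum x_t\Big\|_{L^p}\lesssim\sqrt p\,\Big\|\sum\mathbb E_{t-1}x_t^2\Big\|_{L^{p/2}}^{1/2}+p\big\|\max_t|x_t|\big\|_{L^p}.$$
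- **Talagrand's comparison theorem** (see Liaw et al., 2017). Let $\mathcal U$ be compact with $0\in\mathcal U$. With probability at least $1-2e^{-a^2}$,
$$\max_{u\in\mathcal U}|\langle u,R\rangle|\lesssim\|R\|_{\mathsf{sg}}\Big(\mathbb E\max_{u\in\mathcal U}\langle u,Z\rangle+a\max_{u\in\mathcal U}\|u\|\Big). \tag{8}$$
- **Nazarov's inequality** (see Chernozhukov et al., 2017). Moving each of $J$ half-spaces outward by a distance at most $a$ increases the standard Gaussian measure of their intersection by at most $Ca\sqrt{\log(2J)}$.
- **Blocking** (Yu, 1994). Suppose each of $r$ blocks of $(X_t)$ begins at least $j$ steps after the preceding one ends. Then their joint law is within $(r-1)\beta(j)$ of the product law in total variation.

For an adapted matrix sequence, write $\sum^+S_t=\sum_t(S_t+\mathbb E_{t-1}S_t)$. The next lemma is standard; compare Howard et al. (2020).

**Lemma A.1.** *Let $S_t$ be bounded adapted matrices with at most $T$ rows and columns. For fixed $a\in(0,1]$ and $R,V>0$, the following hold w.h.p.*

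*(i) If $0\preceq S_t\preceq RI$, then for all $t$,*
$$\pm\sum_{j\le t}(S_j-\mathbb E_{j-1}S_j)\preceq a\sum_{j\le t}\mathbb E_{j-1}S_j+\frac{CRL}aI.$$

*(ii) On the event where $\|\sum^+S_tS_t^\top\|$ and $\|\sum^+S_t^\top S_t\|$ are at most $V$, we have $\|\sum_t(S_t-\mathbb E_{t-1}S_t)\|\lesssim\sqrt{VL}$.*

*Proof.* For adapted symmetric $F_j$, the process $\mathsf{Tr}\exp\sum_{j\le t}(F_j-\log\mathbb E_{j-1}e^{F_j})$ is a supermartingale (Tropp, 2011). For symmetric $S_j$, take $F_j=\pm\lambda S_j-\lambda^2S_j^2/2$. Use $e^{x-x^2/2}\le1+x+x^2/2$, the bound $\log x\le x-1$, and Ville's inequality. Then w.h.p., for all $t$,
$$\pm\sum_{j\le t}(S_j-\mathbb E_{j-1}S_j)\preceq\frac\lambda2\sum\nolimits^+_{j\le t}S_j^2+\frac p\lambda I .$$
For (i), use $S_j^2\preceq RS_j$, set $\lambda=2a/(3R)$ and rearrange. For (ii), apply the display to the symmetric dilation of $S_j$ with $\lambda=\sqrt{p/V}$. ∎

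### A.3 Gaussian approximation

**Theorem A.2.** *Let $W$ and $(D_i,U_i)_{i\le T}$ be random vectors in $\mathbb R^d$. Let $\omega\in(0,1/e]$, $s_*\in(0,1]$, $v\ge1$ and $\epsilon\ge0$. Suppose that for every $i$,*
$$\|D_i\|\le1,\qquad \mathbb E\big\|\mathbb E[D_i\mid W-U_i]\big\|\le\omega.$$
*Suppose also that on an event $\mathcal E_0$ of probability at least $1-\omega$, we have $W=\sum_iD_i$ and*
$$\Big\|\sum_iD_iU_i^\top-I\Big\|\le\epsilon,\qquad \Big\|\sum_iD_iD_i^\top\Big\|\Big\|\sum_iU_iU_i^\top\Big\|\le v^2,\qquad \max_i\|U_i\|\le\frac{s_*}{4\sqrt{\log(1/\omega)}}.$$
*Then, on an extension of the probability space, $W=Z+R+R'$ on $\mathcal E_0$, where $Z$ is standard Gaussian and*
$$\|R\|_{\mathsf{sg}}\lesssim\epsilon+vs_*\log(2/s_*),\qquad \mathbb E\|R'\|\lesssim(T+\sqrt d)\,\omega .$$

*Proof.* Redefine $W$ as zero off $\mathcal E_0$, changing $U_i$ there so that $W-U_i$ is unchanged. Now $\|W\|\le T$. Let $Z_0$ be an independent standard Gaussian vector.

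**Step 1: a change of measure.** Fix $s\ge s_*$ and put $u_i(z)=-\langle U_i,z\rangle/s-\|U_i\|^2/(2s^2)$. For measurable $f$ with $\|f\|\le1$, shifting $Z_0$ gives
$$\mathbb E\langle D_ie^{u_i(Z_0)},f(W+sZ_0)\rangle=\mathbb E\langle D_i,f(W-U_i+sZ_0)\rangle\le\omega .$$
Let $F(z)=sW-z-s\sum_iD_ie^{u_i(z)}$. By duality, the conditional expectations of $sW-Z_0$ and $F(Z_0)$ given $W+sZ_0$ differ by at most $sT\omega$ in $L^1$. Also $\mathbb E\|F(Z_0)\mathbf 1_{\mathcal E_0^c}\|\le(sT+\sqrt d)\omega$.

**Step 2: a Lipschitz approximation.** Condition on a realization in $\mathcal E_0$. Then $F(z)=s\sum_iD_i(1-e^{u_i(z)})-z$ has Gaussian mean zero.

Put $h=s_*/s$. Let $\chi$ equal the exponential on $[-h,h]$, extended continuously with slope one. Define $\tilde F$ by replacing $e^{u_i}$ with $\chi(u_i)$. Its Jacobian is $\sum_i\chi'(u_i)D_iU_i^\top-I$. Since $|\chi'-1|\le2h$, Cauchy–Schwarz shows that $\tilde F$ is $(\epsilon+2hv)$-Lipschitz. By Gaussian concentration, its centered version has sub-Gaussian norm $O(\epsilon+hv)$.

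The bound on $U_i$ gives $\mathbb P(|u_i(Z_0)|>h)\le2\omega^2$, and hence $\mathbb E|e^{u_i}-\chi(u_i)|\lesssim\omega$. So $F$ differs from the centered version of $\tilde F$ by $O(sT\omega)$ in $L^1$. Combining this with Step 1,
$$\mathbb E[sW-Z_0\mid W+sZ_0]=R_s+R_s',\quad \|R_s\|_{\mathsf{sg}}\lesssim\epsilon+\frac{vs_*}s,\quad \mathbb E\|R_s'\|\lesssim(sT+\sqrt d)\omega. \tag{9}$$
By Bayes' formula, both terms are jointly measurable functions of $s$ and $W+sZ_0$.

**Step 3: transport.** Let $\alpha_*=\arctan s_*$ and $W_\alpha=W\cos\alpha+Z_0\sin\alpha$ for $\alpha\in[\alpha_*,\pi/2]$. The laws of $W_\alpha$ solve the continuity equation with velocity
$$V_\alpha(y)=\mathbb E[\partial_\alpha W_\alpha\mid W_\alpha=y]=y\cot\alpha-\frac{\mathbb E[W\mid W_\alpha=y]}{\sin\alpha}.$$
The conditional mean has Jacobian $\cos\alpha\,\mathrm{Cov}(W\mid W_\alpha=y)/\sin^2\alpha$, so the field is uniformly Lipschitz. The solution of $\dot y_\alpha=V_\alpha(y_\alpha)$ with $y_{\alpha_*}=W_{\alpha_*}$ therefore has the law of $W_\alpha$ at each time (Ambrosio et al., 2008, Proposition 8.1.8). In particular $Z=y_{\pi/2}$ is standard Gaussian, and
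$$W=\sqrt{1+s_*^2}\,\Big(Z-\int_{\alpha_*}^{\pi/2}V_\alpha(y_\alpha)\,d\alpha\Big)-s_*Z_0 .$$
The vector $V_\alpha(W_\alpha)$ is $-\cos\alpha$ times the left side of (9) at $s=\tan\alpha$. Integrate the two bounds in (9), using $\int_{\alpha_*}^{\pi/2}\cot\alpha\,d\alpha\le\log(2/s_*)$. The remaining terms $(\sqrt{1+s_*^2}-1)Z$ and $s_*Z_0$ have sub-Gaussian norm $O(s_*)$. ∎

## B Proof of main results

### B.1 Two coupled learners

Consider one run of ordinary TD for $n$ steps, started at $\theta^\star$. Write
$$\Delta_t=\theta_t-\theta^\star,\qquad \hat e_t=e_t-\psi_t^\top\Delta_{t-1},\qquad g_t=\hat e_t\phi_t,\qquad \zeta_t=g_t+A\Delta_{t-1},$$
so that $\Delta_t=G\Delta_{t-1}+\eta\zeta_t$. Whenever $y_t=Gy_{t-1}+\eta x_t$ and $y_0=0$, summing the geometric series gives
$$n^{-1/2}MA\sum_{t=m+1}^ny_t=\sum_{t=1}^nQ_tx_t,\qquad Q_t=n^{-1/2}M\big(G^{(m+1-t)_+}-G^{n+1-t}\big). \tag{10}$$
Thus $n^{-1/2}MA\sum_{t>m}\Delta_t=\sum_tD_t$, where $D_t=Q_t\zeta_t$. Let $U_t$ be this statistic minus its value when update $t$ is skipped. For $x\in\mathbb R^d$, write $[x]=\|\psi^\top x\|_{L^p}$, where $\psi$ comes from a fresh transition.

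Now fix $o\in\{-1,0,1\}$. Let the pairs $(X_t,\tilde X_{t+o})$ be i.i.d., each coordinate having the stationary law. Dependence within a pair is arbitrary, and the two coordinates may coincide. Tildes refer to the run on $\tilde X_1,\dots,\tilde X_n$, and terms indexed outside $\{1,\dots,n\}$ are omitted from sums. Put $\Gamma_\times=\mathbb E[e_t\tilde e_{t+o}\phi_t\tilde\phi_{t+o}^\top]$.

**Proposition B.1.** *In this model, the following hold w.h.p.*

*(a) For all $t$, we have $[\Delta_t]\le1$, $|\hat e_t|\le2\kappa$ and $\|D_t\|+\|U_t\|\lesssim\kappa H\nu\sqrt L$. Moreover, $\|\sum_tD_tD_t^\top\|+\|\sum_tU_tU_t^\top\|\lesssim\kappa^2$.*

*(b) For every interval $J$ with $J,J+o\subseteq\{1,\dots,n\}$ and $|J|\ge n-3m$,*
$$\Big\|M\Big(\frac1n\sum_{t\in J}g_t\tilde g_{t+o}^\top-\Gamma_\times\Big)M\Big\|\lesssim\rho_1 .$$

*(c)* $\|\sum_tU_t\tilde D_{t+o}^\top-M\Gamma_\times M\|\lesssim\rho_1$.

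*(d)* $\|\Sigma^{-1/2}(n^{-1}\sum_tA_t-A)\Sigma^{-1/2}\|\lesssim\nu\sqrt L$.

The proof is in Appendix C. We now transfer the proposition to algorithm (1).

Fix $a\in\{1,\dots,k\}$ and $|l|\le w$, and write $a+l=\tilde a+ok$ with $\tilde a\in\{1,\dots,k\}$. The pairs
$$(X_{a+(t-1)k},\,X_{a+l+(t-1)k}),\qquad 0\le t\le n+1,$$
contain all samples of learners $a$ and $\tilde a$. Consecutive pairs are at least $k-|l|\ge w+1$ steps apart. By blocking, their law is within $(n+1)\beta(w+1)\le e^{-p}$ of the model above, with $\Gamma_\times=\Gamma_l$. Hence Proposition B.1 and (6) hold w.h.p. for all $(a,l)$.

Changing the initial point to $\theta^\star$ changes a learner's $t$-th iterate by $\Pi_{0,t}(\theta_0-\theta^\star)$. By (6) and part (a), the effect on $\sqrt TMA\bar\Delta_T$ and $M\hat\Gamma_TM$ is negligible. We may therefore take $\theta_0=\theta^\star$.

### B.2 Proof of Theorems 3.1 and 3.3

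**Step 1: the statistics.** Index the vectors $\Delta,D,U$ of all learners by the original time $i\le T$. Put
$$W=k^{-1/2}\sum_iD_i,\qquad \mathsf D_i=k^{-1/2}D_i\mathbf 1\{\|D_i\|\le1\},\qquad \mathsf U_i=k^{-1/2}\sum_{|j-i|\le w}U_j .$$
Then $\sqrt TMA\bar\Delta_T=\frac n{n-m}W$. We verify the hypotheses of Theorem A.2 for $(W,\mathsf D_i,\mathsf U_i)$ with $\omega=e^{-50L}$.

**Step 2: the conditional mean.** The updates with $|j-i|\le w$ belong to distinct learners. Therefore $W-\mathsf U_i$ is the value of $W$ when all of them are skipped. It is a function of $O_i=(X_j)_{|j-i|>w}$, as is $\Delta_{i-k}$.

By blocking, the law of $(X_i,O_i)$ is within $3\beta(w+1)$ of the product law. Under the product law and given $O_i$, the vector $D_i$ has mean zero and $L^p$ norm at most $4\nu(\kappa+[\Delta_{i-k}])$. This norm is at most $1/e$ w.h.p., and in that case truncation changes the conditional mean by at most $e^{-p}$. Since $\|\mathsf D_i\|\le1$, under the true law we obtain
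$$\mathbb E\|\mathbb E[\mathsf D_i\mid O_i]\|=\sup_{\|f\|\le1}\mathbb E\langle\mathsf D_i,f(O_i)\rangle\le\omega .$$
By Jensen's inequality, the same bound holds when conditioning on $W-\mathsf U_i$.

**Step 3: the matrix bounds.** Because $\|\Gamma_l\|\le2\kappa^2\beta(|l|)$, the sum $\sum_{|l|>w}M\Gamma_lM$ is negligible. Part (c) thus gives, w.h.p.,
$$\sum_i\mathsf U_i\mathsf D_i^\top=\frac1k\sum_{|l|\le w}\sum_{a=1}^k\ \sum_{j\equiv a\ (\mathrm{mod}\ k)}U_jD_{j+l}^\top=I+O(k\rho_1)$$
in spectral norm. Part (a), Cauchy–Schwarz and (4) give $W=\sum_i\mathsf D_i$ and
$$\Big\|\sum_i\mathsf D_i\mathsf D_i^\top\Big\|\lesssim\kappa^2,\qquad \Big\|\sum_i\mathsf U_i\mathsf U_i^\top\Big\|\lesssim k^2\kappa^2,\qquad \sqrt L\max_i\|\mathsf U_i\|\lesssim\frac{\sqrt k\rho_1}\kappa .$$

**Step 4: the coupling.** Apply Theorem A.2 with $\epsilon=Ck\rho_1$, $v=Ck\kappa^2$ and $s_*=C\sqrt k\rho_1/\kappa$. Since $vs_*\asymp\rho$, we get $\|R\|_{\mathsf{sg}}\lesssim\epsilon_T$. By Markov's inequality, $R'$ is negligible outside an event of probability $O(e^{-39L})$. The factor $n/(n-m)$ adds $O(\rho)$ to the sub-Gaussian norm. Finally, $MA\Lambda^{\star1/2}$ is orthogonal, so a rotation gives Theorem 3.1.

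**Step 5: the covariance.** Summing part (b) as in Step 3 gives $\|M\hat\Gamma_TM-I\|\lesssim k\rho_1$. Let $F=M\bar A_TA^{-1}M^{-1}$. Then
$$F-I=(M\Sigma^{1/2})\,\Sigma^{-1/2}(\bar A_T-A)\Sigma^{-1/2}\,(\Sigma^{1/2}A^{-1}\Sigma^{1/2})\,(\Sigma^{-1/2}\Gamma^{1/2}).$$
Since $\Gamma\preceq(k\kappa^2+1)\Sigma$, part (d) and (5) give $\|F-I\|\lesssim\nu\sqrt LH\kappa\sqrt k\le\rho$. Theorem 3.3 follows from the identity $MA\hat\Lambda_TA^\top M=F^{-1}(M\hat\Gamma_TM)F^{-\top}$. ∎

### B.3 Proof of Theorem 3.4

Write $f(z)=\|\Lambda^{\star1/2}z\|_K=\max_{u\in\mathcal U}\langle u,z\rangle$, where $\mathcal U$ is compact and contains zero. Let $\ell=\max_{\mathcal U}\|u\|>0$ and $q=q_K(\Lambda^\star)$, and let $\Phi$ be the normal distribution function. Then $q\ge\ell\,\Phi^{-1}(3/4)$. Gaussian concentration around the median gives $\mathbb Ef(Z)\lesssim q$.

By Gaussian isoperimetry, $a\mapsto\Phi^{-1}(\mathbb P(f(Z)\le a))$ grows at rate at least $1/\ell$. Moving the argument of $\Phi$ from $\Phi^{-1}(1-\delta)$ by $\pm a$, with $a\le1$, changes its value by at least $c\delta a$. Hence
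$$\mathbb P(f(Z)\le(1-C/T)q)+4\xi\le1-\delta\le\mathbb P(f(Z)\le(1+C/T)q)-4\xi .$$

Let $W'$ be any vector coupled with $Z$ as in (3). Sublinearity of $f$ and (8) give $|f(W')-f(Z)|\lesssim\epsilon_T\sqrt L\,q$ with probability at least $1-2\xi$. So, with $\tau'=C\epsilon_T\sqrt L$,
$$\mathbb P(f(W')\le(1-\tau')q)+2\xi\le1-\delta\le\mathbb P(f(W')\le(1+\tau')q)-2\xi. \tag{11}$$

First apply (11) to $W'=(\Lambda^{\star-1/2}\Lambda\Lambda^{\star-1/2})^{1/2}Z$, for any fixed $\Lambda$ satisfying the bounds of Theorem 3.3. This shows that $|q_K(\hat\Lambda_T)/q-1|\le\tau'$ for all $K$ on the event of that theorem. Next apply (11) to $W'=-\sqrt T\Lambda^{\star-1/2}\bar\Delta_T$. For $\tau\ge4\tau'$, the two applications give the coverage inequalities and the claims about the radius.

They also place the coverage of $\mathcal C_K(1)$ between $\mathbb P(f(Z)\le(1-2\tau')q)-3\xi$ and $\mathbb P(f(Z)\le(1+2\tau')q)+3\xi$. If $\{f\le q\}$ is an intersection of $J$ half-spaces, discard those whose boundary is farther than $4\sqrt{\log(JT)}$ from the origin, at a cost of $1/T$. The others move by $O(\tau'\sqrt{\log(JT)})$ under these dilations. Nazarov's inequality proves the last claim. ∎

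### B.4 Proof of Corollary 3.2

Work in standardized coordinates, with $W=\sqrt T\Lambda^{\star-1/2}\bar\Delta_T$.

**Part (i).** With probability at least $1-2/T$, the projections of $W-Z$ on the $J$ unit normals are all $O(\epsilon_T\sqrt{\log(JT)})$. Apply Nazarov's inequality.

**Part (ii).** Let $a_0=C\sqrt d\,\epsilon_TL^{3/2}\ge1/T$, and assume $a_0<1$. A nonempty convex set of Gaussian measure below $a_0$ lies in one of measure $a_0$. It therefore suffices to treat $a=\mathbb P(Z\in K)\ge a_0$.

Let $x_0=\mathbb E[Z\mid Z\in K]$. Jensen's inequality for exponential moments gives $\|x_0\|\le\sqrt{2\log(1/a)}$. Each unit-direction marginal of $Z$ given $Z\in K$ is log-concave, with density at most $1/(a\sqrt{2\pi})$. A log-concave law puts mass at least $1/e$ on each side of its mean (Lovász and Vempala, 2007). Hence $K$ contains the ball of radius $a/2$ around $x_0$.

The gauge $f$ of $K-x_0$ is therefore $2/a$-Lipschitz. Since $\mathbb P(f(Z-x_0)\le1)=a$, Gaussian concentration gives $\mathbb Ef(Z)\lesssim\sqrt L/a$. Put $a(s)=\mathbb P(f(Z-x_0)\le1+s)$. By (8), for some $t\lesssim\epsilon_T\sqrt L/a$,
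$$a(-t)-2/T\le\mathbb P(W\in K)\le a(t)+2/T .$$
A change of variables gives
$$a'(s)=\frac1{1+s}\mathbb E\big[(d-\langle Z,Z-x_0\rangle)\mathbf 1\{f(Z-x_0)\le1+s\}\big].$$
By Hölder's inequality, $|a'(s)|\lesssim\sqrt dL\,a(s)^{1-1/p}$ for $|s|\le1/2$. We have $a^{1/p}\ge1/2$, and the choice of $a_0$ makes $t\sqrt dL$ small. Integrating the resulting bound on the derivative of $a(s)^{1/p}$ yields
$$|a(\pm t)-a|\lesssim at\sqrt dL\lesssim\sqrt d\,\epsilon_TL^{3/2}. \qquad ∎$$

### B.5 Proof of Theorem 3.5

The standardized error has coordinates $W_j=\sum_{t:s_t=j}c_t\chi_t$. The $\chi_t$ are standardized rewards, with $|\chi_t|\le\sqrt3$ and $\mathbb E\chi_t^3=2/\sqrt3$. The weights $c_t\ge0$ depend only on the states, and for each $j$ they sum to at most $\sqrt{T/d}$.

Given the states, the $W_j$ are independent with variances $v_j=\sum_{s_t=j}c_t^2$. Their conditional moments satisfy
$$v_j^3\le\mathbb EW_j^6\lesssim v_j^3,\qquad \mathbb EW_j^{12}\lesssim v_j^6,\qquad \mathbb E\sum_jW_j^3\ge\sum_tc_t^3\ge\frac{(\sum_jv_j)^{3/2}}{\sqrt T}. \tag{12}$$

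**Part (i).** Suppose that the convex distance is at most a small constant $c_1$. We may assume that $d$ is large, since $1\le T\le cd^2$. Consider the event
$$\sum_jW_j^2\ge d/2,\qquad \sum_jW_j^6\le C_1d,\qquad \Big|\sum_j(\pm W_j)_+^3-d\,\mathbb E(Z_1)_+^3\Big|\le C_1\sqrt d\ \text{ for both signs}.$$
Its complement is a union of six sets, each convex or the complement of a convex set. For large $C_1$, each has Gaussian measure at most $c_1$. The event therefore has probability at least $1-12c_1$. Fix a state sequence for which its conditional probability is at least this large.

Then $\sum_jv_j\ge d/4$. By (12) and the Paley–Zygmund inequality, $\sum_jW_j^6\ge\frac12\sum_jv_j^3$ with probability bounded below by an absolute constant. For small $c_1$ this forces $\sum_jv_j^3\le2C_1d$, so $\sum_jW_j^3$ has conditional variance $O(d)$.

On the event, $|\sum_jW_j^3|\le2C_1\sqrt d$. Chebyshev's inequality then bounds the conditional mean of this sum by $O(\sqrt d)$. Comparison with (12) gives $T\gtrsim d^2$, which proves (i).

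**Part (ii).** Let $\epsilon$ be the left side of (3). We may assume that it is small. Since $|W_j|\le\sqrt{3T}$ and $\xi\le T^{-6}$, we have $\|W_j-Z_j\|_{L^3}\lesssim\epsilon+1/T$. Thus $\mathbb E\sum_jv_j\ge d/2$ and $\mathbb E\sum_jW_j^3\lesssim d(\epsilon+1/T)$. Averaging (12) and using Jensen's inequality gives $\epsilon+1/T\gtrsim\sqrt{d/T}$, which proves (ii).

**Part (iii).** Change the reward probability at state 1 to $\pi_1=1/4+c_2\sqrt{d/T}$. The Kullback–Leibler divergence between the two sample laws is $O(c_2^2)$, so their total variation distance is below $1/2$ for small $c_2$. The radius is proportional to $\sqrt{\pi_1(1-\pi_1)}$, so it changes by a relative amount of order $\sqrt{d/T}$. An estimator as in (iii), with $c$ small, would distinguish the two laws with both error probabilities at most $1/4$, a contradiction. ∎

## C Proof of supporting lemmas and Proposition B.1

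We work in the model of Section B.1, with the filtration generated by the pairs $(X_t,\tilde X_{t+o})$. In this filtration $\zeta_t=g_t-\mathbb E_{t-1}g_t$.

### C.1 Prediction errors

**Lemma C.1.** *W.h.p., for all $t$ and all intervals $J\subseteq\{1,\dots,n\}$,*
$$[\Delta_t]\lesssim\sqrt{\rho_1},\qquad |\hat e_t|\le2\kappa,\qquad \Big[\frac1n\sum_{t\in J}\Delta_{t-1}\Big]\lesssim\frac{\rho_1}\kappa .$$

*Proof.* Let $x=\max_t\sup_{\|u\|\le2}\|u^\top\Delta_t\|_{L^p}$, which is finite. By independence, $\psi_t^\top\Delta_{t-1}$ and $[\Delta_t]$ have $L^p$ norm at most $x$, and $\zeta_t$ has $L^p$ norm at most $2(\kappa+x)$. For deterministic $u_t$, (7) and the Burkholder–Rosenthal inequality give
$$\Big\|\sum_tu_t^\top\zeta_t\Big\|_{L^p}\lesssim(\kappa+x)\Big(\sqrt{L\sum\nolimits_tu_t^\top\Sigma u_t}+L\max_t\|u_t\|\Big). \tag{13}$$
Apply this to $\Delta_t=\eta\sum_{i\le t}G^{t-i}\zeta_i$. By (5), $x\lesssim(\kappa+x)\sqrt{\eta HL}$, so $x\lesssim\kappa\sqrt{\eta HL}\le\sqrt{\rho_1}$.

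For $J=\{i+1,\dots,j\}$, summing the recursion gives
$$\sum_{t\in J}\Delta_{t-1}=A^{-1}\sum_{t\in J}\zeta_t+\eta^{-1}A^{-1}(\Delta_i-\Delta_j).$$
By (5) and (13), for $\|u\|\le2$,
$$\Big\|\frac1n\sum_{t\in J}u^\top\Delta_{t-1}\Big\|_{L^p}\lesssim\kappa\Big(H\nu\sqrt L+\frac{HL}{\lambda_0n}+\frac H{\eta\lambda_0n}\Big)\lesssim\frac{\rho_1}\kappa .$$
Integrating over a fresh $u=\psi$ and applying Markov's inequality completes the proof. ∎

We record three consequences. First, $\|Q_t\|\le2\nu$, and (5) gives $\sum_{t\in J}Q_t\Sigma Q_t^\top\preceq2(|J|+m)I/n$. Since $\nu^2L\le m/n$, Lemma A.1(i) shows that w.h.p., for all intervals $J$,
$$\sum\nolimits^+_{t\in J}Q_t\phi_t\phi_t^\top Q_t^\top\preceq C\frac{|J|+m}nI,\qquad \frac1n\sum\nolimits^+(\phi_t\phi_t^\top+\phi_t'\phi_t'^\top)\preceq C\Sigma. \tag{14}$$
Second, write $D_t=Q_tg_t+h_t$, where $h_t=Q_tA\Delta_{t-1}$. By Cauchy–Schwarz,
$$h_th_t^\top\preceq[\Delta_{t-1}]^2Q_t\Sigma Q_t^\top\preceq C\rho_1Q_t\Sigma Q_t^\top. \tag{15}$$
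Third, these two bounds imply
$$\|D_t\|\lesssim\kappa\nu,\qquad \Big\|\sum_{t\in J}D_tD_t^\top\Big\|\lesssim\kappa^2\frac{|J|+m}n. \tag{16}$$

### C.2 The influence of past transitions

Let $\iota_1,\dots,\iota_n$ be the standard basis of $\mathbb R^n$. Define $d\times n$ matrices by
$$Y_0=0,\qquad Y_t=(I-\eta A_t)Y_{t-1}+\eta\phi_t\iota_t^\top .$$
Column $i$ of $Y_t$ is $\eta\Pi_{i,t}\phi_i$ for $i\le t$, and zero otherwise. Skipping update $i$ subtracts $\hat e_iY_t\iota_i$ from $\Delta_t$. Hence (10) gives
$$U_i=\hat e_i(Q_i\phi_i-N\iota_i),\qquad N=\sum_tQ_t(A_t-A)Y_{t-1}. \tag{17}$$

**Lemma C.2.** *W.h.p., $\max_t\|Y_t\|^2\le2\eta H$ and $\sum^+Y_{t-1}^\top\psi_t\psi_t^\top Y_{t-1}\preceq CH^2I$.*

*Proof.* Fix $x\in\mathbb R^n$ and let $y_t=Y_tx$. Put $f=\phi_t^\top y_{t-1}$, $f'=\phi_t'^\top y_{t-1}$ and $z=x_t+\gamma f'$. Then $y_t=y_{t-1}+\eta(z-f)\phi_t$. Using $\eta\le1$ and then convexity of the square,
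$$\|y_t\|^2-\|y_{t-1}\|^2\le\eta(z^2-f^2)\le\eta(Hx_t^2+\gamma f'^2-f^2).$$
Since $x$ was arbitrary,
$$Y_t^\top Y_t\preceq\eta HI+\eta(\gamma S_t'-S_t),$$
where $S_t=\sum_{j\le t}Y_{j-1}^\top\phi_j\phi_j^\top Y_{j-1}$ and $S_t'$ is the same sum with $\phi_j'$. By stationarity, both sums have compensator $\bar S_t=\sum_{j\le t}Y_{j-1}^\top\Sigma Y_{j-1}$.

Stop at the first $t$ with $\|Y_t\|^2>2\eta H$. Apply Lemma A.1(i) to the two stopped sums, with $R=2\eta H$ and $a=1/(4H)$. Up to and including the stopping time,
$$Y_t^\top Y_t+\frac\eta{2H}\bar S_t\preceq(\eta H+C\eta^2H^2L)I\preceq2\eta HI .$$
So the process does not stop, and $\bar S_n\preceq4H^2I$. The same application of Lemma A.1 gives $S_n,S_n'\preceq CH^2I$. Finally, use $\psi_t\psi_t^\top\preceq2\phi_t\phi_t^\top+2\phi_t'\phi_t'^\top$. ∎

**Lemma C.3.** *Let $\Xi$ be a bounded random matrix with $n$ rows and at most $n$ columns, whose $t$-th row is known at time $t$. Suppose that w.h.p. $\|\Xi\|\le a$ and $\max_t\|Y_t\Xi\|\le y$, for fixed $a,y$. Then w.h.p.*
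$$\|N\Xi\|\lesssim\sqrt L\,(y+H\nu a).$$
*If $\Xi$ has one column, the term $y$ can be omitted.*

*Proof.* The matrix $Y_{t-1}\Xi$ is known at time $t-1$. Thus $N\Xi=\sum_t(S_t-\mathbb E_{t-1}S_t)$, with $S_t=Q_t\phi_t\psi_t^\top Y_{t-1}\Xi$. By (14) and Lemma C.2, respectively,
$$\Big\|\sum\nolimits^+S_tS_t^\top\Big\|\lesssim y^2,\qquad \Big\|\sum\nolimits^+S_t^\top S_t\Big\|\lesssim\nu^2H^2a^2 .$$
For one column, the first norm is at most the second. Apply Lemma A.1(ii). ∎

### C.3 Proof of Proposition B.1

**Part (a).** Lemma C.3 with $\Xi=I$ gives $\|N\|\lesssim\sqrt{\eta HL}+H\nu\sqrt L\lesssim1$. With $\Xi=\iota_t$ it gives $\|N\iota_t\|\lesssim H\nu\sqrt L$. The claims about $U_t$ follow from (14) and (17). The others are Lemma C.1 and (16).

**Part (b).** Apply Lemma A.1(ii) to $S_t=n^{-1}Mg_t\tilde g_{t+o}^\top M$ for $t\in J$. By (7), Lemma C.1 and (14), we may take $V=C\kappa^4\nu^2$. The sum is therefore within $C\kappa^2\nu\sqrt L\lesssim\rho_1$ of its compensator.

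By Cauchy–Schwarz and (7), any random variables $h,\tilde h$ satisfy
$$\|M\,\mathbb E[h\tilde h\,\phi_t\tilde\phi_{t+o}^\top]M\|\le2\|h\|_{L^p}\|\tilde h\|_{L^p}.$$
In the compensator, expand the product $(e_t-\psi_t^\top\Delta_{t-1})(\tilde e_{t+o}-\tilde\psi_{t+o}^\top\tilde\Delta_{t+o-1})$ and apply this bound to each type of term.

- The constant term is $(|J|/n)M\Gamma_\times M$, which is within $C\kappa^2m/n$ of $M\Gamma_\times M$.
- The term linear in $\Delta$ depends only on $n^{-1}\sum_{t\in J}\Delta_{t-1}$. Its norm is $O(\kappa\cdot\rho_1/\kappa)$ by Lemma C.1. The same holds for $\tilde\Delta$.
- The bilinear term has norm at most $2\max_t[\Delta_t]\max_t[\tilde\Delta_t]\lesssim\rho_1$.

**Part (c).** Let $\Xi$ have rows $\hat e_t\tilde D_{t+o}^\top$, taken to be zero when $t+o$ is out of range. By (17),
$$\sum_tU_t\tilde D_{t+o}^\top=\underbrace{\sum_tQ_tg_t\tilde g_{t+o}^\top Q_{t+o}^\top}_{I_1}+\underbrace{\sum_tQ_tg_t\tilde h_{t+o}^\top}_{I_2}-\underbrace{N\Xi}_{I_3}.$$

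*Bounding $I_1$.* For $m+2\le t\le n-m-1$, both $Q_t$ and $Q_{t+o}$ are within $\nu e^{-p}$ of $n^{-1/2}M$. By part (b), these terms sum to $M\Gamma_\times M+O(\rho_1)$. By (14) and Cauchy–Schwarz, the remaining terms contribute $O(\kappa^2m/n)$.

*Bounding $I_2$.* The vector $\tilde h_{t+o}$ is known at time $t-1$, and $\mathbb E_{t-1}Q_tg_t=-h_t$. The compensator $-\sum_th_t\tilde h_{t+o}^\top$ has norm $O(\rho_1)$ by (15). By (7), (14) and (15), Lemma A.1(ii) applies with $V=C\kappa^2\nu^2$. Hence $\|I_2\|\lesssim\rho_1$.

*Bounding $I_3$.* By (16), $\|\Xi\|\lesssim\kappa^2$, and any $m$ consecutive rows of $\Xi$ form a matrix of norm $O(\kappa^2\sqrt{m/n})$. By (6), the columns of $Y_t$ with index at most $t-m$ contribute negligibly to $Y_t\Xi$. Lemma C.2 therefore gives $\max_t\|Y_t\Xi\|\lesssim\kappa^2\sqrt{\eta Hm/n}$. By Lemma C.3 and (4),
$$\|I_3\|\lesssim\kappa^2\sqrt{\eta HLm/n}+\kappa^2H\nu\sqrt L\lesssim\rho_1 .$$

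**Part (d).** Apply Lemma A.1(ii) to $S_t=n^{-1}\Sigma^{-1/2}A_t\Sigma^{-1/2}$. By (14), we may take $V=C\nu^2$. ∎
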